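# Minimax Regret for Dynamic Positioning with Few Layouts: The Price of Unknown Position Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns where to place products may be able to rearrange the display only a few times. We study the multinomial logit positioning model of Luo, Sun, and Liu when at most $m$ successive layouts are allowed and the position effects are known to within a relative error of order $\delta$. Consider $K$ products and $K$ positions, equal revenues, and preferences and position effects with bounded ratios. For every horizon $T$ with $2m\le K\le T$ and every $\delta\in[0,1]$, we determine the minimax regret up to factors polylogarithmic in $T$. With known position effects, it is $K(T/K)^{1/(2-2^{1-m})}$. With unknown position effects, $m$ is replaced by $\lceil m/2\rceil$, so half of the layouts are lost. The lower bound permits switching times that depend on all past purchases. A polynomial-time policy attains the matching upper bound. It learns a near-optimal positioning from two layouts at a square-root rate, although we show that on large displays two layouts estimate the preferences at no better than a fourth-root rate.

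**Keywords:** dynamic assortment optimization • position bias • switching constraints • minimax lower bound

## 1. Introduction

What a product sells depends on where it is displayed. Luo et al. (2026) capture this in the problem of dynamic assortment selection with positioning (DAP). A seller places some of $N$ products in $K$ positions, and each of $T$ customers chooses according to a multinomial logit (MNL) model. The attraction of a product is its preference parameter multiplied by the effect of its position.

For known position effects, Luo et al. prove that their TLR-UCB policy has regret $\tilde O(\sqrt{KNT})$, and Chen et al. (2026) improve the rate to $\tilde O(\sqrt{NT})$. For unknown effects, Luo et al. propose EI-TLR, which estimates the effects and then uses the estimates as if they were exact. Chen et al. obtain regret $\tilde O(\sqrt{KNT})$ in this case. The available lower bound is $\Omega(\sqrt{NT})$ in both cases, so it does not show that knowing the position effects has any value.

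All these policies rearrange the display freely. The consistency theorem for EI-TLR already calls for at least $N$ layouts, because every product must visit every position. In a physical store, each rearrangement takes labor. We ask how far the number of layouts can be reduced, and we find that the answer separates known from unknown position effects.

We consider $N=K$ products with equal revenues, and preferences and position effects with bounded ratios. The seller has at most $m$ successive layouts and an estimate of the position effects with relative error of order $\delta$. The value $\delta=0$ means that the effects are known, and $\delta=1$ means that only their range is known. Put $n=T/K$ and $\omega_p=1/(2^{p+2}-2)$, and define

$$
\Phi_m(n,\delta)=\min_{p\in\mathbb Z,\ 0\le p\le (m-1)/2}\ \max\left\{n^{\omega_{m-1-p}},\ (n\delta^2)^{\omega_p}\right\}. \tag{1}
$$

For $2m\le K\le T$, we prove that the minimax regret is

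$$\sqrt{KT}\;\Phi_m(T/K,\delta)$$

up to factors polylogarithmic in $T$ (Theorems 1 and 2 and Corollary 1). At the two extreme values of $\delta$, this equals $K(T/K)^\lambda$ with the following exponents $\lambda$.

| Layouts $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Known effects | 1 | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 64/127 |
| Unknown effects | 1 | 1 | 2/3 | 2/3 | 4/7 | 4/7 | 8/15 |

When $4\log_2\log_2T\le K\le\sqrt T$, the number of layouts needed for regret $\tilde O(\sqrt{KT})$ therefore doubles, from about $\log_2\log_2T$ to about $2\log_2\log_2T$. The doubling persists even if the seller is given the position effects to within $n^{-0.49}$ (Corollary 2).

The proofs rest on three ideas.

1. **A lower bound that hides the latest layout.** A change in a preference can be cancelled by a change in the effect of the position that the product occupies. We make this cancellation for adaptively chosen layouts, and we assign a separate group of products to each layout. Each new layout is then mistaken, with constant probability, at a scale set by data that are two layouts old.

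2. **Ranking without accurate estimation.** Two layouts connect products and positions only through paths and cycles, along which errors accumulate. For $n\le K^2$, preferences cannot be estimated to better than order $n^{-1/4}$ (Proposition 1). Nevertheless, two layouts suffice to find a positioning that loses $\tilde O(n^{-1/2})$ per customer. We rank each product within arcs of many lengths, each of which is a representative sample.

3. **An inexpensive exploration cycle.** Later layouts must explore while remaining nearly optimal. We construct a randomized, recursively folded cycle that has representative arcs and moves products only where moving them costs little.

### 1.1. Related Work

**1.1.1. Learning with Position Effects.** The closest papers are Luo et al. (2026) and Chen et al. (2026). Grant and Leslie (2020) also study ranking under MNL choice with position bias. Zoghi et al. (2017) and Lattimore et al. (2018) use randomized placement and elimination in click models. None of these papers imposes a budget on layouts.

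Chen et al. (2024) show that separating relevance from position bias is a matter of graph connectivity. Jochmans and Weidner (2019) relate the precision of fixed-effect estimates to the underlying graph, and Kerr and Churchill (2001) use cyclic comparisons in experimental design. We borrow this graph viewpoint.

**1.1.2. Learning with Few Switches.** The exponents $1,2/3,4/7,\ldots$ and the schedules that attain them come from the literature on batching and switching (Cesa-Bianchi et al. 2013, Perchet et al. 2016, Gao et al. 2019). Our upper bound for $\delta=0$ is a routine use of these schedules.

Simchi-Levi and Xu (2023) characterize multi-armed bandits under a switching budget. With two arms, each additional switch after the first improves the exponent. In our problem two layouts also suffice for a comparison, but with unknown effects each improvement takes two switches. For MNL bandits without positions, Dong et al. (2020) obtain near-optimal regret with $O(N\log\log T)$ assortment changes. We know of no earlier characterization of regret in terms of the layout budget and the accuracy of the position effects.

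## 2. Problem Formulation

Product $i\in[N]$ has an unknown preference $v_i\in(0,1]$ and a revenue $r_i$. Position $k\in[K]$ has effect $\theta_k$. A *layout* $\sigma$ is an injection from an assortment $S\subseteq[N]$ into $[K]$. A customer who sees this layout buys $i\in S$ with probability

$$
\frac{v_i\theta_{\sigma(i)}}{1+V(\sigma)},\qquad\text{where } V(\sigma)=\sum_{j\in S}v_j\theta_{\sigma(j)},
$$

and otherwise buys nothing. The seller observes every choice. The regret of a policy is its expected loss of revenue over $T$ customers, relative to the best layout.

**Definition 1.** An *$m$-layout policy* is a possibly randomized policy that changes its layout at most $m-1$ times. Both the layouts and the switching times may depend on all past observations.

Fix a known $\kappa>1$. Throughout, $c$, $C$, and $C_0,C_1,C_2$ are positive constants that depend only on $\kappa$. The values of $c$ and $C$ may change from line to line.

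**Assumption 1.** *There are $N=K$ products, and $r_i=1$ for all $i$.*

**Assumption 2.** *The parameters satisfy $\max_iv_i\le\kappa\min_iv_i$ and $\theta\in[1/\kappa,1]^K$.*

**Assumption 3.** *The seller knows $\hat\theta\in[1/\kappa,1]^K$ and $\delta\in[0,1]$ such that $|\log_\kappa(\theta_k/\hat\theta_k)|\le\delta$ for all $k$.*

The seller is not told the order of the position effects. Under Assumption 1, the expected revenue is $V/(1+V)$. An optimal layout therefore displays all products and matches them to positions in sorted order.

Let $\mathcal R_m(K,T,\delta)$ be the minimax regret of $m$-layout policies under Assumptions 1–3, for the least favorable $\hat\theta$. We always take $2\le K\le T$ and write $n=T/K$.

### 2.1. Slow Estimation from Two Layouts

Luo et al. (2026, Remark 3) point to entrywise estimation bounds as the route to regret guarantees under unknown position effects. When layouts are scarce, such bounds are necessarily weak.

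**Proposition 1.** *Let $\delta=1$ and $K\ge4$. Write $a_i=\log_\kappa(Kv_i)$ and $\bar a=K^{-1}\sum_ia_i$. For every two-layout policy and every estimator $\hat a$, some instance satisfying Assumptions 1–3 has*

$$
\frac1K\sum_i\mathbb E\big(\hat a_i-(a_i-\bar a)\big)^2\ge c\min\{n^{-1/2},\,K/n\}.
$$

*Proof.* We apply the van Trees argument (Gill and Levit 1995) to the posterior. Let $b_k=\log_\kappa\theta_k$. Draw the $2K$ coordinates of $z=(a,b)$ independently with density $2\sin^2(\pi t)$ on $[-1,0]$. Given the entire history, write the posterior density as $e^{-U}$.

The two layouts form a bipartite graph of maximum degree two on products and positions. Set $\ell=\lfloor\min\{\sqrt n,K/4\}\rfloor$. For a product $i$, define

$$h^i_x=\pm\big(1-\operatorname{dist}(i,x)/\ell\big)^+,$$

with the plus sign on products and the minus sign on positions. Let $\partial_i$ denote differentiation along $h^i$. Then $\partial_i(a_i-\bar a)\ge1-2\ell/K\ge1/2$.

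The posterior density and its gradient vanish on the boundary of the cube. Integration by parts and the Cauchy–Schwarz inequality give

$$
\mathbb E_{\rm post}\big(\hat a_i-(a_i-\bar a)\big)^2\ge\frac{1}{4\,\mathbb E_{\rm post}(\partial_iU)^2}=\frac1{4\,\mathbb E_{\rm post}\,\partial_i^2U}.
$$

Along $h^i$, at most $2\ell$ displayed log-attractions change, each at rate $(\log\kappa)/\ell$. Every purchase probability is at most $1/K$. The likelihood therefore contributes at most $Cn/\ell$ to $\partial_i^2U$.

The prior contributes $\sum_x(h^i_x)^2\,2\pi^2/\sin^2(\pi z_x)$. Because $\sum_i(h_x^i)^2\le2\ell$ for every $x$, the expected average of this term over $i$ is at most $C\ell$. By Jensen's inequality, the Bayes risk is at least $c/(n/\ell+\ell)\ge c\ell/n$. ∎

For $n\le K^2$, the root-mean-square error is thus at least $cn^{-1/4}$. Our policy maintains confidence sets for ranks instead of values.

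## 3. Proposed Policy

We call our policy cycle rank elimination (CRE). Section 3.1 gives its outline, and Section 3.2 constructs its exploration cycle. Throughout, $L=10\log T$.

### 3.1. CRE: Algorithm Outline

There are two *sides*, products and positions, and we call their members *items*. Each item has a set of admissible ranks, which is initially $[K]$.

A *ranking* $\gamma$ is a bijection from $[K]$ to the items on one side. Write $S_k(\gamma)=\gamma([k])$. A ranking is *plausible* if it gives every item an admissible rank. The true ranking sorts the items by decreasing parameter, with ties broken by index. Its first $k$ items form the set $S_k^*$.

**Algorithm 1** (CRE)

1. Set $\rho=\sqrt n\,\Phi_m(n,\delta)$ and $\epsilon=1$. Let $p$ attain the minimum in (1).
2. Run $m-1-2p$ single rounds and then $p$ paired rounds. At the start of each round, set $\nu=\rho/\epsilon$ and choose plausible rankings $\alpha$ of the products and $\beta$ of the positions. The *base layout* puts $\alpha(j)$ in $\beta(j)$.
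   - **Single round.** Offer the base layout, eliminate ranks, and set $\epsilon=\max\{\delta,\nu^{-1/2}\}$.
   - **Paired round.** Obtain a permutation $\psi$ from Algorithm 2. Offer the base layout, and then the layout that puts $\alpha(j)$ in $\beta(\psi(j))$. Eliminate ranks and set $\epsilon=\nu^{-1/2}$.

   Hold each layout until its number of purchases reaches an independent $\mathrm{Poisson}(K\nu)$ draw.
3. Choose plausible rankings once more, and offer their base layout to all remaining customers.

The policy stops when the horizon ends. If either side has no plausible ranking, it keeps its current layout.

**3.1.1. Elimination Test.** Within a round, number the products by their ranks under $\alpha$ and the positions by their ranks under $\beta$. Let $x$ denote the parameters on one side. A test takes the following inputs:

- an interval $J\subseteq[K]$ and a subset $Z\subseteq J$, with $B=|J|/|Z|$;
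- a slack $d$ and a radius $w$;
- estimates of $\log(x_{j'}/x_j)$ for all $j,j'\in Z$.

For $j\in Z$, let $N_j^+$ count the $j'\in Z$ whose estimate exceeds $w$, and let $N_j^-$ count those whose estimate is below $-w$. The test removes rank $k$ from the admissible set of $j$ if

$$
BN_j^+>|J\cap[k-1]|+d\qquad\text{or}\qquad BN_j^->|J\setminus[k]|+d. \tag{2}
$$

All estimates are clipped to $[-\log\kappa,\log\kappa]$.

**3.1.2. Single Rounds.** Let $X_j$ be the number of purchases of product $\alpha(j)$. Let $Y_j$ be $\log\max\{X_j,1\}$ minus the average of these quantities over $j$. Estimate the product log-ratios by differences of $Y_j-\log\hat\theta_{\beta(j)}$. Estimate the position log-ratios by differences of $\log\hat\theta_{\beta(j)}$. Test both sides with $Z=J=[K]$, $d=0$, and $w=C_2(\sqrt{L/\nu}+\delta)$.

### 3.2. CRE: Key Step of Cycle Construction

We call $k\in\{0,\ldots,K\}$ a *cut*, and think of it as lying between indices $k$ and $k+1$. The uncertainty at a cut is measured by

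$$
D_k^v=\max_{\gamma}|S_k(\gamma)\setminus S_k(\alpha)|,\qquad D_k^\theta=\max_\gamma|S_k(\gamma)\setminus S_k(\beta)|,\qquad D_k=\max\{D_k^v,D_k^\theta\}.
$$

Here $\gamma$ ranges over the plausible rankings of the relevant side. Note that $D_0=D_K=0$ and $|D_{k+1}-D_k|\le1$. Finding a plausible ranking and computing $D_k$ are bipartite matching problems, so CRE runs in polynomial time.

A cut is *open* if $D_k\ge1$. The cuts that are not open divide $[K]$ into intervals, which we call *level-0 regions*.

Set $B_0=1$ and $B_h=2\cdot3^{h-1}$ for $1\le h\le H$, where $H$ is the largest index with $B_H\le K$. For $h\ge1$, we use the following terms.

- A *level-$h$ block* is an integer interval $(tB_h,(t+1)B_h]\subseteq[K]$, where $t$ is an integer.
- The block is *active* if $D_k\ge8B_h$ for all $tB_h\le k\le(t+1)B_h$.
- A *level-$h$ region* is a maximal union of consecutive active level-$h$ blocks.
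- A *leaf* is an active block that lies in no larger active block.

Regions of successive levels are nested. For $h\ge1$, a level-$h$ region is a union of leaves of level at least $h$. The Lipschitz property of $D$ gives, for $h\ge1$,

$$
D_k<9B_h\quad\text{unless }u<k<u'\text{ for some level-}h\text{ region }(u,u']. \tag{3}
$$

The *zone* of a level-1 region $(u,u']$ is $\{u,\ldots,u'+1\}$. Zones lie in $[K]$, they are disjoint, and every cut inside a zone is open.

**Algorithm 2** (Cycle Construction)

1. **Loop.** On each zone, form the cycle
$$u\to u+1\to u+3\to\cdots\to u'-1\to u'+1\to u'\to u'-2\to\cdots\to u+2\to u.$$
Indices outside the zones are fixed points.

2. **Fold.** For $h=1,\ldots,H-1$, consider each level-$(h+1)$ region and each residue class modulo $B_h$ within it. The current cycle traverses this class as a monotone run $j_1,\ldots,j_{3l}$. Replace the run by
$$j_1,j_4,\ldots,j_{3l-2},\quad j_{3l-1},j_{3l-4},\ldots,j_2,\quad j_3,j_6,\ldots,j_{3l}.$$
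Call the final permutation $\psi_0$.

3. **Shuffle.** Let $\phi$ permute each leaf uniformly and independently, and let it fix all other indices. Set $\psi'=\phi\psi_0\phi^{-1}$.

4. **Join.** Assign each open cut that is not inside a zone to side $v$ if $D_k^v\ge1$, and to side $\theta$ otherwise. For each side $x$, let $\psi_x$ be the product of the transpositions $(k\ \ k+1)$ over its odd cuts, multiplied by the corresponding product over its even cuts. Output $\psi=\psi_\theta\psi'\psi_v^{-1}$.

The forward, backward, forward pattern in Step 2 is that of Peano's space-filling curve.

A *level-0 strand* is a level-0 region. For $h\ge1$, a *level-$h$ strand* is the image under $\phi$ of a residue class modulo $B_h$ in a level-$h$ region. Lemma 2 shows that every strand is an arc of $\psi$, meaning that $\psi$ visits its elements consecutively.

Let $Y$ and $Y'$ be the centered log-counts from the two layouts of the round. Along an arc $j_0,\ldots,j_\ell$ of $\psi$, we estimate

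$$
\log\frac{v_{\alpha(j_\ell)}}{v_{\alpha(j_0)}}\ \text{ by }\ \sum_{r<\ell}(Y_{j_{r+1}}-Y'_{j_r}),\qquad
\log\frac{\theta_{\beta(j_\ell)}}{\theta_{\beta(j_0)}}\ \text{ by }\ \sum_{r<\ell}(Y'_{j_r}-Y_{j_r}). \tag{4}
$$

For the reverse comparison, change the sign. A paired round tests both sides on every level-$h$ strand $Z$, for $0\le h\le H$. It takes $J$ to be the level-$h$ region containing $Z$ and uses arcs within $Z$. The radii and slacks are

$$
w_h=C_2\sqrt{\frac{KL}{B_h\nu}},\qquad d_0=0,\qquad d_h=10\sqrt{B_hKL}\quad(h\ge1).
$$

Short strands give precise comparisons but coarse ranks, and long strands give the opposite. The product $w_hd_h$ is the same at every level $h\ge1$. This is the source of the square-root rate.

## 4. Theory

### 4.1. Regret Upper Bound

**Theorem 1.** *Under Assumptions 1–3, for all $m\ge1$ and $2\le K\le T$, CRE uses at most $m$ layouts and has regret at most*

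$$Cm\,(\log T)^3\sqrt{KT}\;\Phi_m(T/K,\delta).$$

We first describe the schedule, which is also used in the lower bound. For $1\le j\le m$, define

$$
e_j=\min_{0\le p\le(j-1)/2}\max\left\{\rho^{2^{-(j-1-p)}},(\rho\delta)^{2^{-p}}\right\},\qquad\epsilon_j=\frac{e_j}\rho,\qquad n_j=\frac\rho{\epsilon_j},
$$

and set $n_0=1$.

**Lemma 1.** *We have $1\le n_1\le\cdots\le n_m=n$, and the final value of $\epsilon$ in CRE is $\rho/n$. For each $j$, at least one of the following holds:*

$$
\text{(a) }\ \epsilon_j\le n_{j-1}^{-1/2};\qquad\text{(b) }\ j\ge2\ \text{ and }\ \epsilon_j\le\min\{\delta,n_{j-2}^{-1/2}\}.
$$

*Proof.* Because $\rho\ge1$, we have $\rho=e_1\ge e_2\ge\cdots$. Indeed, each term in the minimum is nonincreasing in $j$, and the range of $p$ grows with $j$.

The function

$$F_p(t)=\min\{t^{2-2^{-(m-1-p)}},\ t^{2-2^{-p}}\delta^{-2^{-p}}\}$$

is increasing, with the second entry read as infinite if $\delta=0$. It equals $n$ when $t$ is $\sqrt n$ times the $p$th term of (1). Hence $n_m=\max_pF_p(\rho)=n$, and the $p$ chosen by CRE attains this maximum.

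After $u$ single rounds, $\rho\epsilon=\max\{\rho^{2^{-u}},\rho\delta\}$. Each paired round replaces $\rho\epsilon$ by its square root. The final value of $\rho\epsilon$ is therefore $e_m=\rho^2/n$.

For $j=1$, (a) holds. For $j\ge2$, taking $p=0$ gives

$$e_j\le\max\{\rho^{2^{-(j-1)}},\rho\delta\}\le\max\{\sqrt{e_{j-1}},\rho\delta\}.$$

Thus $\epsilon_j\le\max\{n_{j-1}^{-1/2},\delta\}$. For $j\ge3$, the terms of $e_j$ with $p\ge1$ are the square roots of the terms of $e_{j-2}$. This gives $\epsilon_j\le n_{j-2}^{-1/2}$, which also holds for $j=2$. Together, the two bounds imply (a) or (b). ∎

In the rest of Section 4.1, $x$ denotes either $\theta$ or $\bar v=v/\max_iv_i$. Its entries lie in $[1/\kappa,1]$, and $x_{(1)}\ge\cdots\ge x_{(K)}$ are their sorted values.

**Definition 2.** A ranking $\gamma$ is *$E$-accurate* if, for every $k$,

$$\Lambda_k(\gamma):=\sum_{j\le k}(x_{(j)}-x_{\gamma(j)})\le E.$$

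The admissible sets are *$E$-valid* if, on both sides, the true ranking is plausible and every plausible ranking is $E$-accurate.

For $t\in[x_{(k+1)},x_{(k)}]$, we have $\sum_{j\le k}(x_{(j)}-t)=\sum_j(x_j-t)^+$. It follows that

$$
\Lambda_k(\gamma)=\sum_{j>k}(x_{\gamma(j)}-t)^++\sum_{j\le k}(t-x_{\gamma(j)})^+. \tag{5}
$$

Theorem 1 follows from two properties. Valid sets yield inexpensive layouts (Section 4.1.1), and the data from these layouts yield valid sets at the next accuracy (Section 4.1.2).

**4.1.1. Inexpensive Exploration.** We begin with the structure of the cycle.

**Lemma 2.** *The cycles of $\psi$ are the level-0 regions, and every strand is an arc of $\psi$. Each nontrivial step $j\to\psi'(j)$ stays within one leaf, joins adjacent leaves, or joins an endpoint of a zone to its adjacent leaf.*

*Proof.* After Step 1, each parity class in a level-1 region is a monotone arc. A fold keeps the first and last elements of a run. It splits the run into three monotone arcs, which are its residue classes modulo $B_{h+1}$. By induction, Step 2 is well defined, and the classes of every level remain arcs.

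A step created by a fold joins two indices in the same active block or in adjacent active blocks. A step created in Step 1 does the same or involves an endpoint of the zone. The shuffle preserves each leaf, which proves the last claim.

The cycles of $\psi'$ are the zones and the remaining singletons. Multiply by the transpositions of Step 4 one at a time. Each acts across the boundary between two current cycles, and so merges them. At the end, the cycles are the level-0 regions. No transposition moves an index of a level-1 region, so the strands of positive level remain arcs. ∎

For a layout that displays all products, define the gap

$$G(\sigma)=\sum_j\bar v_{(j)}\theta_{(j)}-\sum_i\bar v_i\theta_{\sigma(i)}\ \ge0.$$

**Proposition 2.** *If the admissible sets are $E$-valid, then the base layout has gap at most $4E$. For every outcome of the shuffle, the second layout of a paired round has gap at most $CLE$.*

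*Proof.* **Step 1: the base layout.** Let $f_j=\bar v_{(j)}-\bar v_{\alpha(j)}$ and $g_j=\theta_{(j)}-\theta_{\beta(j)}$. The partial sums of $f$ lie in $[0,E]$. Summation by parts gives $\sum_jy_jf_j\le E$ for every nonincreasing $y\in[0,1]^K$. In particular,

$$\|f\|_2^2=2\sum_j\bar v_{(j)}f_j\le2E.$$

The same statements hold for $g$. The gap of the base layout is $\sum_j(\theta_{(j)}f_j+\bar v_{(j)}g_j-f_jg_j)\le4E$.

**Step 2: parameters vary little near uncertain cuts.** Suppose that $D^x_k\ge2s-1$ on side $x$. Two plausible top-$k$ sets then differ by at least $2s-1$ exchanges. One of them differs from $S_k^*$ by at least $s$ exchanges, so

$$\sum_{l=1}^s(x_{(k-l+1)}-x_{(k+l)})\le E. \tag{6}$$

For a leaf $(k,k+B]$, define its *window* to be $W=(k-B,k+2B]$. Let $o_W(x)$ be the difference between the largest and smallest values of $x_{(j)}$ for $j\in W$. Since $D_k\ge8B$, inequality (6) holds with $s=4B$ on at least one side. Its terms with $l\ge2B$ are each at least $o_W(x)$. Therefore

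$$|W|\,o_W(x)\le2E\quad\text{on at least one side }x. \tag{7}$$

**Step 3: joining.** If cut $k$ is assigned to side $x$, then (6) gives $x_{(k)}-x_{(k+1)}\le E$. Exchanging ranks $k$ and $k+1$ changes only $\Lambda_k$, which becomes

$$\Lambda_{k-1}+\Lambda_{k+1}-\Lambda_k+x_{(k)}-x_{(k+1)}.$$

The exchanges at odd cuts thus leave a $3E$-accurate ranking. Those at even cuts then leave a $7E$-accurate ranking. So $\alpha'=\alpha\psi_v$ and $\beta'=\beta\psi_\theta$ are $7E$-accurate.

The second layout puts $\alpha'(j)$ in $\beta'(\psi'(j))$. Redefine $f$ and $g$ using $\alpha'$ and $\beta'$, so that $\|f\|_2^2,\|g\|_2^2\le14E$.

**Step 4: the folded cycle.** Let $G[\chi]$ be the gap of the layout that puts $\alpha'(j)$ in $\beta'(\chi(j))$. Direct expansion gives

$$
G[\psi']+G[\psi'^{-1}]-2G[\mathrm{id}]=\sum_j\big(\bar v_{\alpha'(j)}-\bar v_{\alpha'(\psi'(j))}\big)\big(\theta_{\beta'(j)}-\theta_{\beta'(\psi'(j))}\big). \tag{8}
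$$

Gaps are nonnegative and $G[\mathrm{id}]\le28E$, so it suffices to bound the right side.

By Lemma 2, each nontrivial step has both ends in the window of some leaf; for adjacent leaves, take the larger one. Assign the step to one such window $W$. Suppose that (7) holds for $\bar v$ on $W$, as the other case is symmetric. Write

$$o=o_W(\bar v),\quad o'=o_W(\theta),\quad\tilde f_j=|f_j|+|f_{\psi'(j)}|,\quad\tilde g_j=|g_j|+|g_{\psi'(j)}|.$$

The $j$th term of (8) is at most $(o+\tilde f_j)(o'+\tilde g_j)$.

Applying (5) at the two ends of $W$ gives $\sum_{j\in W}|f_j|\le|W|o+14E\le16E$. We also have $o\tilde g_j\le(o^2+\tilde g_j^2)/2$. The steps assigned to $W$ therefore contribute at most

$$
CE(o+o')+\sum_{j\text{ assigned to }W}(\tilde f_j^2+\tilde g_j^2).
$$

Each index lies in at most $3H$ windows, so $\sum_W(o+o')\le6H\le6L$. Finally, $\sum_j(\tilde f_j^2+\tilde g_j^2)\le4\|f\|_2^2+4\|g\|_2^2\le CE$. ∎

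**4.1.2. Valid Rank Elimination.** In the analysis, we let customers continue to arrive after time $T$, so that every round finishes. This can only increase regret.

**Lemma 3.** *Let $C_2$ be sufficiently large. Conditionally on the past and on the shuffle, with probability at least $1-CT^{-3}$, every estimate in a round is within the radius of its test.*

*Proof.* The counts $X_j$ from one layout are independent Poisson variables with means $\mu_j\ge\nu/\kappa^2$. These means are proportional to the attractions. Let $y$ be the vector of centered log-attractions.

Suppose that $\nu\ge C_1L$ for a large constant $C_1$. By Bernstein's inequality, outside an event of probability $2Ke^{-L}$, every $j$ satisfies $|X_j/\mu_j-1|\le C\sqrt{L/\nu}\le1/2$. Then

$$\log X_j=\log\mu_j+(X_j/\mu_j-1)+O(L/\nu).$$

Fix a set $A$ of size $\ell\ge1$. Apply Bernstein's inequality to $\sum_j(\mathbb 1\{j\in A\}-\ell/K)(X_j/\mu_j-1)$. Outside a further event of probability $2e^{-L}$,

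$$
\Big|\sum_{j\in A}(Y_j-y_j)\Big|\le C\big(\sqrt{\ell L/\nu}+\ell L/\nu\big).
$$

A round uses $O(K^2)$ such sets, so we may take a union bound.

All layouts that display every product have the same mean log-attraction. The sums in (4) therefore telescope to their targets when the centered log-counts are replaced by the centered log-attractions.

If $\ell L/\nu\le1/C_1$, an estimate along $\ell$ steps has error at most $C\sqrt{\ell L/\nu}$. Otherwise, clipping gives the same bound. Within a level-$h$ strand, $\ell\le K/B_h$. For a single round, take $\ell=1$ and add the error of at most $2\delta\log\kappa$ caused by $\hat\theta$. ∎

**Proposition 3.** *Suppose that the true rankings are plausible at the start of a round. With conditional probability at least $1-CT^{-3}$, the admissible sets after the round are $C_0KL^2\epsilon$-valid, where $\epsilon$ has its updated value.*

*Proof.* Fix a side, number its items as in Section 3.1.1, and assume the event of Lemma 3.

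**Step 1: strands are representative.** We claim that, with probability at least $1-CT^{-3}$, every test satisfies

$$
\big|\,B|Z\cap S_k^*|-|J\cap[k]|\,\big|\le d\qquad\text{for all }k. \tag{9}
$$

This is immediate in a single round.

In a paired round, plausibility of the true ranking gives

$$\min\{u,k\}-D_u\le|[u]\cap S_k^*|\le\min\{u,k\}.$$

For a region $J=(u,u']$, the numbers $|J\cap S_k^*|$ and $|J\cap[k]|$ thus differ by at most $\max\{D_u,D_{u'}\}$. This is zero at level 0. By (3), it is less than $9B_h$ at level $h\ge1$.

For $h\ge1$, a level-$h$ strand takes a uniformly random fraction $1/B_h$ of each leaf in $J$, independently across leaves. Sampling without replacement obeys the same exponential moment bound as sampling with replacement (Hoeffding 1963, Theorem 4). Hence

$$
\mathbb P\Big(\big||Z\cap S_k^*|-|J\cap S_k^*|/B_h\big|>\sqrt{|Z|L}\Big)\le2e^{-2L}.
$$

Since $B_h\sqrt{|Z|L}+9B_h\le d_h$, a union bound proves (9).

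**Step 2: true ranks survive.** If item $j$ has true rank $k$, then $N_j^+\le|Z\cap S^*_{k-1}|$ and $N_j^-\le|Z\setminus S_k^*|$. By (9) and $B|Z|=|J|$, neither inequality in (2) holds.

**Step 3: accuracy after a single round.** If rank $k$ remains admissible for item $j$, then $N_j^+\le k-1$. Some member of $S_k^*$ is thus not counted in $N_j^+$, and so $x_{(k)}-x_j\le2w$. Every plausible ranking is therefore $2Kw$-accurate, as required.

**Step 4: accuracy after a paired round.** Let $\gamma$ be plausible after the round. It was then also plausible before the round. Fix $1\le k<K$, set $t=x_{(k)}$, and define

$$M_h=\{j\notin S_k(\gamma):\log(x_j/t)>2w_h\}.$$

We show that $|M_h|\le6d_h$ for $0\le h\le H$.

Since $M_h\subseteq S_k^*\setminus S_k(\gamma)$, we have $|M_h|\le2D_k$. We may therefore assume that $D_k>3d_h$. By (3), or by definition when $h=0$, the cut $k$ then lies strictly inside a level-$h$ region $J=(u,u']$, and $D_u,D_{u'}\le d_h$. The Lipschitz property gives $\min\{k-u,u'-k\}>2d_h$.

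The members of $M_h$ with index at most $u$ belong to $[u]\setminus S_u(\gamma)$. Those with index above $u'$ belong to $S_{u'}^*\setminus[u']$. There are at most $2d_h$ members of these two kinds.

Now let $j\in M_h\cap J$, and let $Z$ be its level-$h$ strand. Every member of $Z\setminus S_k^*$ is counted in $N_j^-$. By (9), $B_hN_j^-\ge u'-k-d_h$. The rank $k'=\gamma^{-1}(j)$ survived test (2), so

$$|J\setminus[k']|\ge u'-k-2d_h>0.$$

This forces $k<k'\le k+2d_h$. At most $2d_h$ items have such ranks, which proves the bound on $|M_h|$. In particular, $M_0$ is empty.

For $t\le x_j\le1$, we have $x_j-t\le\log(x_j/t)$. Grouping the items by the size of this logarithm gives

$$
\sum_{j>k}(x_{\gamma(j)}-t)^+\le\sum_{h<H}2w_h|M_{h+1}|+2Kw_H\le\frac{CKL^2}{\sqrt\nu}.
$$

The last inequality uses $B_{h+1}\le3B_h$, $B_H>K/3$, and $H\le L$. Reversing the order and using $N_j^+$ bounds the second sum in (5) in the same way. ∎

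*Proof of Theorem 1.* The policy uses $(m-1-2p)+2p+1=m$ layouts. We may assume that $m\le T$, because the bound is otherwise trivial.

Initially, the admissible sets are $K$-valid. By Proposition 3, they are $C_0KL^2\epsilon$-valid at every stage, except with probability $CmT^{-3}$. The periods after a first failure contribute at most $C$ to the regret.

Consider a layout chosen from valid sets. Let $V$ be its total attraction, and let $V^*$ be the optimal total attraction. Its loss per customer is

$$
\frac{V^*-V}{(1+V^*)(1+V)}\le\frac{V^*-V}{V}\cdot\frac V{1+V}\le\frac{\kappa^2G}{K}\cdot\frac V{1+V}.
$$

Within a round, this layout serves $K\nu(1+V)/V$ customers in expectation. By Proposition 2, its expected regret is at most $\kappa^2\nu G\le CKL^3\nu\epsilon=CKL^3\rho$.

The final layout has $\epsilon=\rho/n$, so its regret is at most $CL^2T\rho/n=CKL^2\rho$. Summing over the layouts and using $K\rho=\sqrt{KT}\,\Phi_m$ completes the proof. ∎

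### 4.2. Regret Lower Bound

The lower bound needs only one nominal profile of position effects, which decays geometrically.

**Theorem 2.** *Let $2m\le K\le T$, $\delta\in[0,1]$, and $\hat\theta_k=\kappa^{-1/4-k/(2K)}$. For every $m$-layout policy, some instance satisfying Assumptions 1–3 has regret at least*

$$c^m\sqrt{KT}\;\Phi_m(T/K,\delta).$$

*Moreover, for $2\le K\le T$, every policy has worst-case regret at least $c\sqrt{KT}$ on these instances, however many layouts it uses.*

We bound the Bayes regret under the following prior. By conditioning on the policy's random seed, we may assume that the policy is deterministic.

**4.2.1. Hard Instances.** Put $q=\lfloor K/(2m)\rfloor\ge K/(4m)$. Choose disjoint groups $P_1,\ldots,P_m$ of $2q$ products each. Let $s_j=\eta\epsilon_j$, where $\eta\le1/8$ will be fixed later. Write

$$v_i=\kappa^{a_i}/K,\qquad\theta_k=\kappa^{b_k}.$$

For $i\in P_j$, set $a_i=-s_j\xi_i$, where the $\xi_i$ are independent fair bits. Set $a_i=0$ for all other products. Independently, draw each $b_k$ uniformly from the interval of radius $\delta/(32m)$ around $\log_\kappa\hat\theta_k$. Every resulting instance satisfies Assumptions 1–3.

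If a layout leaves positions empty, complete it by a fixed rule for the purpose of the analysis. Completion can only increase revenue.

Given a completed layout, list the products of $P_j$ by increasing position index. Pair the $l$th with the $(l+q)$th, for $1\le l\le q$. A pair is *inverted* if its first product has bit 1 and its second has bit 0. The layout is *$j$-bad* if at least $q/8$ of these pairs are inverted.

The two positions in a pair are at least $q$ apart. Their values of $b$ therefore differ by at least $q/(2K)-1/(16m)\ge1/(16m)$. Exchanging an inverted pair increases $V$ by at least $cs_j/(Km)$. Since $V\le1$ for all layouts,

$$
\text{a }j\text{-bad layout loses at least }cs_j/m^2\text{ per customer.} \tag{10}
$$

Let $\sigma_j$ be the $j$th layout, completed as above, and let $\tau_j$ be its last period. Set $\tau_0=t_0=0$ and $t_j=2^{j-m-1}Kn_j$. By Lemma 1, $t_j\ge2t_{j-1}$ and $t_m=T/2$. Starting with $A_0$ equal to the whole sample space, define

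$$
U_j=A_{j-1}\cap\{\sigma_j\text{ is }j\text{-bad}\},\qquad W_j=U_j\cap\{\tau_j>t_j\},\qquad A_j=U_j\setminus W_j.
$$

On $A_{j-1}$, we have $\tau_{j-1}<T$, so the $j$th layout exists. The layout budget implies that $A_m$ is empty.

**4.2.2. Hiding the Latest Layout.** The next lemma uses Assouad's method of flipping one bit at a time. In its second case, each flip is accompanied by a shift in an adaptively chosen position effect.

**Lemma 4.** *For $1\le j\le m$, we have $\mathbb P(U_j)\ge\mathbb P(A_{j-1})/8-Cm^2\eta$.*

*Proof.* Let $\mathcal H$ be the history through $\tau_{j-1}$. On $A_{j-1}$, it determines $\sigma_j$. The event $A_{j-1}$ depends only on $\mathcal H$ and on the bits of earlier groups.

Let $\mu(\xi,\mathcal H)$ be the joint probability of the bits and the history. Let $\xi^i$ denote $\xi$ with bit $i$ flipped, and set

$$\Delta_i=\sum_{(\xi,\mathcal H)\in A_{j-1}}|\mu(\xi,\mathcal H)-\mu(\xi^i,\mathcal H)|.$$

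We first prove that

$$\sum_{i\in P_j}\Delta_i\le CKm\eta. \tag{11}$$

Changing one coordinate of $(a,b)$ by $s$ changes at most one displayed log-attraction. The corresponding purchase probability stays below $1/K$, and it bounds the second derivative of the log-partition function. The Kullback–Leibler divergence per period is thus at most $Cs^2/K$. By the chain rule and Pinsker's inequality,

$$
\text{the laws of the first }t\text{ periods differ by at most }Cs\sqrt{t/K}\text{ in }\ell_1. \tag{12}
$$

*Case (a) of Lemma 1.* On $A_{j-1}$, the history $\mathcal H$ is determined by the first $\lfloor Kn_{j-1}\rfloor$ periods. Since $s_j\le\eta n_{j-1}^{-1/2}$, (12) gives $\Delta_i\le C\eta$.

*Case (b) of Lemma 1.* Split $\mathcal H$ into the history $\mathcal H'$ through $\tau_{j-2}$ and the observations $\mathcal H''$ from layout $j-1$. Let $f(\xi,b,\mathcal H')$ be the joint density, extended by zero outside the support of the prior. Then

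$$\mu(\xi,\mathcal H)=\int f(\xi,b,\mathcal H')\,g(\mathcal H''\mid\xi,b,\mathcal H')\,db.$$

The factor $g$ depends on the parameters only through the attractions displayed in layout $j-1$.

Fix $\mathcal H'$ and $i\in P_j$. The position $k=\sigma_{j-1}(i)$ is determined by $\mathcal H'$. Flip $\xi_i$, and shift $b_k$ by $\pm s_j$ so that $a_i+b_k$ is unchanged. This leaves $g$ unchanged, however long the layout is held. If $i$ was added only in the completion, then position $k$ is actually empty, and the same conclusion holds.

Now change variables in the integral, sum over $\mathcal H''$, and use the triangle inequality. With $\mathbf e_k$ the $k$th unit vector, we obtain

$$
\begin{aligned}
\sum_{\mathcal H''}|\mu(\xi,\mathcal H)-\mu(\xi^i,\mathcal H)|\le{}&\int|f(\xi,b,\mathcal H')-f(\xi,b+s_j\mathbf e_k,\mathcal H')|\,db\\
&+\int|f(\xi,b,\mathcal H')-f(\xi^i,b,\mathcal H')|\,db.
\end{aligned}
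$$

The first integral has the same value for either sign of the shift. Distinct products occupy distinct positions. The sum of the first integral over $i\in P_j$ is therefore at most its sum over all $k\in[K]$. This removes the dependence of $k$ on the history.

Next, sum over $\xi$ and over the histories $\mathcal H'$ with $\tau_{j-2}\le t_{j-2}\le Kn_{j-2}$. For a fixed $k$, the shift changes the prior by at most $32ms_j/\delta\le32m\eta$ in $\ell_1$. By (12), it changes the law of the observations by at most $C\eta$. For a fixed $i$, the second integral also sums to at most $C\eta$. This proves (11).

To finish, fix $\mathcal H$ and one of the pairs $(i,i')$ that it determines. Each of the four bit patterns of the pair is at most two flips away from the inverted pattern. On $A_{j-1}$, the inverted pattern therefore has at least one quarter of the total mass, less the contributions of $\mathcal H$ to $\Delta_i+\Delta_{i'}$.

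Let $I$ be the fraction of pairs that are inverted. Summing over pairs and histories gives

$$\mathbb E[I\,\mathbb 1_{A_{j-1}}]\ge\frac{\mathbb P(A_{j-1})}4-\frac1q\sum_{i\in P_j}\Delta_i\ge\frac{\mathbb P(A_{j-1})}4-Cm^2\eta.$$

The lemma follows because $I\le1/8+\mathbb 1\{\sigma_j\text{ is }j\text{-bad}\}$. ∎

*Proof of Theorem 2.* By Lemma 4,

$$\mathbb P(W_j)+\mathbb P(A_j)\ge\mathbb P(A_{j-1})/8-Cm^2\eta.$$

Multiply by $8^j$ and sum over $j$. Take $\eta$ to be a sufficiently small constant times $8^{-m}m^{-2}$. Since $A_m$ is empty, we get $\sum_j8^j\,\mathbb P(W_j)\ge1/2$. The events $W_j$ are disjoint, so their union has probability at least $8^{-m}/2$.

On $W_j$, a $j$-bad layout is held for more than $t_j-t_{j-1}\ge t_j/2$ periods. By (10) and $n_j\epsilon_j=\rho$, it loses at least $c\,2^{-m}\eta K\rho/m^2$. The Bayes regret is thus at least $c\,128^{-m}m^{-4}K\rho$, which proves the first claim.

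For the second claim, use the prior with a single group and $s_1=\eta n^{-1/2}$, where $\eta$ is a small constant. Apply the argument of case (a) to the history preceding any fixed period. The layout in that period is 1-bad with probability at least $1/8-C\eta\ge1/16$. By (10), the regret is at least $cTn^{-1/2}=c\sqrt{KT}$. ∎

## 5. Consequences and Extension to Ordered Position Effects

### 5.1. The Number of Layouts Needed

**Corollary 1.** *For $2m\le K\le T$ and $\delta\in[0,1]$,*

$$(\log4T)^{-C}\le\frac{\mathcal R_m(K,T,\delta)}{\sqrt{KT}\;\Phi_m(T/K,\delta)}\le(\log4T)^C.$$

*Here $\Phi_m(n,0)=n^{\omega_{m-1}}$ and $\Phi_m(n,1)=n^{\omega_{\lceil m/2\rceil-1}}$.*

*Proof.* Let $p_0=\lceil\log_2\log_2(2n)\rceil$ and $m_0=2p_0+1$. If $m\le m_0$, then $m$ and $c^{-m}$ are polylogarithmic in $T$, and Theorems 1 and 2 give the result.

If $m\ge m_0$, taking $p=p_0$ in (1) shows that $1\le\Phi_m\le2$. Run CRE with $m_0$ layouts, and use the second claim of Theorem 2. The two special cases follow from (1) because $\omega_p$ is decreasing. ∎

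**Corollary 2.** *Let $T\to\infty$ with $4\log_2\log_2T\le K\le\sqrt T$. Fix $A\ge4$ and $0\le\zeta<1/2$. The least $m$ for which $\mathcal R_m(K,T,\delta)\le\sqrt{KT}(\log T)^A$ is*

$$
\begin{cases}(1+o(1))\log_2\log_2T&\text{if }\delta\le n^{-1/2},\\[2pt](2+o(1))\log_2\log_2T&\text{if }\delta\ge n^{-\zeta}.\end{cases}
$$

*Proof.* In the first case, $\Phi_{p_0+1}\le2$. In the second, $\Phi_{m_0}\le2$. Theorem 1 shows that these numbers of layouts suffice.

For necessity, we always have $\Phi_m\ge n^{\omega_{m-1}}$. In the second case, we also have $\Phi_m\ge n^{(1-2\zeta)\omega_{\lceil m/2\rceil-1}}$. Let $m$ be the integer part of $1-\varepsilon$ times the claimed leading term, for a fixed $\varepsilon\in(0,1)$. Then $2m\le K$, and $\log\Phi_m$ is at least of order $(\log T)^\varepsilon$. The factor $c^m\Phi_m$ in Theorem 2 thus exceeds every fixed power of $\log T$. Since $\mathcal R_m$ is nonincreasing in $m$, smaller budgets also fail. ∎

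### 5.2. Ordered Positions and Larger Catalogs

Luo et al. (2026) index the positions in decreasing order of effect and allow $N>K$. Neither feature removes the loss in the exponent of $T$.

**Corollary 3.** *Let $N\ge K$ and $2m\le K\le T$. Suppose that all revenues equal one, that $v\in(0,1]^N$, and that the seller knows only that $1=\theta_1>\cdots>\theta_K\ge1/\kappa$. Every $m$-layout policy has worst-case regret at least*

$$c^m\,(T/K)^{1/(2-2^{1-\lceil m/2\rceil})}.$$

*Proof.* Use the instances of Theorem 2 with $\delta=1/K$. Their position effects are strictly decreasing. Dividing $\theta$ by $\theta_1$ and multiplying $v$ by $\theta_1$ preserves all attractions. Since $\omega_p\le1/2$, we have $\Phi_m(n,1/K)\ge n^{\omega_{\lceil m/2\rceil-1}}/K$. This gives the bound for $N=K$.

For $N>K$, add products with preference $z$. A policy for the enlarged instance induces an $m$-layout policy for the original one, which leaves the positions of the added products empty. Couple the two policies until an added product is bought. Their regrets differ by $O(T^2Kz)$, and we let $z\to0$. ∎

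**Remark 1** (Scope)**.** The upper bound cannot hold without a restriction on the preferences. Suppose that $\delta=1$, that one product has preference 1, and that the other preferences tend to zero. Let one uniformly random position have effect 1, and let the others have effect $1/\kappa$. With $m$ layouts, the seller ever places the attractive product in the best position with probability at most $m/K+o(1)$. The regret is therefore linear when $2m\le K$.

We have not determined the minimax regret for unequal revenues, for $N>K$, or for $K<2m$. The exact dependence on $K$ in Corollary 3 also remains open.
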